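\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\cA}{\mathcal{A}}

\title{Short proofs of conjugacy and consistency for the divide-merge
Markov tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a one-step proof of Soriano and Ma's theorem that the divide-merge
Markov tree is a conjugate prior. Multiplying the equation that defines the
prior by the likelihood produces the equation that defines the posterior. We
also give elementary proofs, with rates, that the associated two-sample test
is consistent. The conjugacy theorem is obtained in full. The two consistency
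theorems are false as originally stated, so we prove corrected versions and
show by example that none of the added conditions can be dropped.
\end{abstract}

\section{Introduction}

Deciding whether two samples share a distribution is one of the oldest problems
in nonparametric statistics. Bayesian solutions often rest on the P\'olya tree
\citep{ferguson,lavine}, which turns the problem into a family of binomial
comparisons along nested partitions; see \citet{holmes} and \citet{mawong}. The
\emph{divide-merge Markov tree} (DMMT) of \citet{sm}, hereafter SM, links these
comparisons through hidden Markov states and lets the partition be random. The
result that SM call their main one, their Theorem~2, says that this prior is
conjugate and gives the posterior parameters. Their Theorems~3 and~4 assert
that the resulting test is consistent under the alternative and under the null.

The existing proof of conjugacy follows \citet{wongma} and \citet{mawong}. It
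first derives a recursion for marginal likelihoods, of a kind introduced by
\citet{hutter}. It then applies Bayes' rule separately to the state, the
direction and the probability assignment at a node, leaving the conditional
independence of the posterior subtrees implicit. The consistency proofs use a
second recursion, a Stirling expansion, Wilks' theorem, and the weak
consistency theorem for optional P\'olya trees.

Here we work with the measures themselves rather than their total masses. The
prior is a mixture of product measures, and on each of them the likelihood is a
product function. One multiplication therefore gives the recursion, all the
posterior parameters and the conditional independence together, on the infinite
tree and with no preliminary lemma. The factorization of the likelihood is the
one used in the papers above, and the reweighting is a Doob $h$-transform. A
related branching representation for context trees of bounded depth is given by
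\citet{pk}.

For consistency under the alternative we bound the numerator and denominator of
the posterior separately, as in \citet{schwartz}. The numerator is handled by
an inequality of \citet[Theorem~1]{tlg}, which we reprove in two lines, and the
denominator by histograms, as in \citet{wongma}. The posterior on partitions
never has to be examined. The exponent we obtain is the Jensen--Shannon
divergence, which is also the optimal growth rate in two-sample betting
\citep{ramdas}.

Under the null we keep SM's comparison of the divide and merge terms at a node.
We then use the classical hypergeometric form of the Bayes factor for a
$2\times2$ table (cf.\ \citealp{jeffreys,gunel}). Its root-$n$ behavior, which
\citet{holmes} and SM derive from Wilks' theorem, follows from Chebyshev's
inequality.

SM's two consistency statements need additional hypotheses. Most concern
probabilities that may vanish. One is less evident: in two dimensions the test
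can fail to detect a difference between densities of infinite entropy. The
theorem of \citet{wongma} invoked by SM covers only bounded densities. All our
comments refer to the 2014 preprint, and we make no claim about the modified
model of \citet{sm17}.

Section~\ref{sec:method} sets up the model and states the results.
Section~\ref{sec:examples} contains the counterexamples, and
Section~\ref{sec:conclusion} some final remarks. Proofs are collected in the
Supplementary Material at the end.

\section{Method}\label{sec:method}

\subsection{Notation and the DMMT prior}

Let $\Omega=[0,1)^p$. Halving a rectangle $A$ in direction $j$ gives its
children $A^j_l$ and $A^j_r$. The rectangles reached from $\Omega$ by $k$
halvings are the \emph{nodes} of level $k$. They form the set $\cA^k$, and
$\cA^{(k)}=\bigcup_{i\le k}\cA^i$. The baseline distribution $Q_0$ gives every
node positive mass, so that $Q_0(\cdot|A)$ is defined. All densities are taken
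with respect to $Q_0$.

A node $A$ whose parent is in state $g$ takes the state $h\in\{d,m,s\}$
(divide, merge, stop) with probability $\rho_{g,h}(A)$, where
$\rho_{s,s}(A)=1$. If $h=s$, then $Q_1(\cdot|A)=Q_2(\cdot|A)=Q_0(\cdot|A)$ and
the branch ends. Otherwise $A$ is cut in direction $j$ with probability
$\lambda_j(A,h)$, and $Q_t$ sends a fraction $Y_t$ of its mass on $A$ to
$A^j_l$, for $t=1,2$. The law $\nu_{A,h,j}$ of $(Y_1,Y_2)$ is given by
\[
Y_t\sim\text{Beta}\big(\ba^j_t(A,d)\big)\text{ independently if }h=d,\qquad
Y_1=Y_2\sim\text{Beta}\big(\ba^j(A,m)\big)\text{ if }h=m.
\]
The two children then evolve independently.

A tree on $A$ is thus either the symbol $s$ or a tuple $((h,j),y,T_l,T_r)$,
where $T_l$ and $T_r$ are trees on the children. Writing $\delta$ for a point
mass, its law $\pi_{A,g}$ given the parent state $g$ satisfies
\begin{equation}\label{eq:prior}
\pi_{A,g}=\rho_{g,s}(A)\,\delta_s+\sum_{h\in\{d,m\}}\sum_{j=1}^p
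\rho_{g,h}(A)\lambda_j(A,h)\;
\delta_{(h,j)}\otimes\nu_{A,h,j}\otimes\pi_{A^j_l,h}\otimes\pi_{A^j_r,h}.
\end{equation}
Substituting \eqref{eq:prior} into itself fixes the law of any finite number of
levels. Hence \emph{\eqref{eq:prior} determines the family of probability
measures $(\pi_{A,g})$}. The DMMT prior is
$\pi=\sum_g\rho_{0,g}\pi_{\Omega,g}$, with initial probabilities $\rho_{0,g}$.

As in SM's definition, the prior stopping probabilities are bounded away from
zero. The expected $Q_t$-mass not yet stopped then decays geometrically with
the level. So $Q_t$ almost surely has a density $q_t$, equal to $Q_t(C)/Q_0(C)$
on each stopped node $C$ and to zero elsewhere. A tree on $A$ defines densities
$q_t(\cdot|A)$ in the same way.

\subsection{The posterior}

Let $\bx=(\bx_1,\bx_2)$ be two independent i.i.d.\ samples from $Q_1$ and
$Q_2$, of sizes $n_1$ and $n_2$, and let $n=n_1+n_2$. Let $n_t(A)$ count the
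points of $\bx_t$ in $A$, and put $n(A)=n_1(A)+n_2(A)$ and
$\bn^j_t(A)=(n_t(A^j_l),n_t(A^j_r))$. The likelihood of a tree on $A$, the
likelihood of a single cut, and their prior means are
\begin{align*}
L_A&=\prod_{t=1,2}\ \prod_{x\in\bx_t\cap A}q_t(x|A), &
\Phi(A,g)&=\int L_A\,d\pi_{A,g},\\
w_{A,j}(y)&=\prod_{t=1,2}y_t^{n_t(A^j_l)}(1-y_t)^{n_t(A^j_r)}, &
B_j(A,h)&=\int w_{A,j}\,d\nu_{A,h,j}.
\end{align*}
In terms of the Beta function $D$,
\[
B_j(A,d)=\prod_{t=1,2}\frac{D(\ba^j_t(A,d)+\bn^j_t(A))}{D(\ba^j_t(A,d))},
\qquad
B_j(A,m)=\frac{D(\ba^j(A,m)+\bn^j_1(A)+\bn^j_2(A))}{D(\ba^j(A,m))}.
\]
Each $\Phi(A,g)$ is positive, because $A$ may stop. It is a marginal density of
the points in $A$, so it is finite outside a $Q_0^n$-null set of samples. We
discard these countably many null sets.

Put $M=\int L_\Omega\,d\pi$ and $Z(A,s)=Q_0(A)^{-n(A)}$. For $h\in\{d,m\}$ put
\begin{equation}\label{eq:Z}
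Z_j(A,h)=\lambda_j(A,h)\,B_j(A,h)\,\Phi(A^j_l,h)\,\Phi(A^j_r,h),\qquad
Z(A,h)=\sum_{j=1}^pZ_j(A,h).
\end{equation}
These are SM's quantities. A different dominating measure multiplies $\Phi$,
$Z$ and $Z_j$ at $A$ by a common factor, which cancels below.

\begin{theorem}[Conjugacy]\label{thm:conj}
For every node $A$ and state $g$,
\begin{equation}\label{eq:rec}
\Phi(A,g)=\sum_{h\in\{d,m,s\}}\rho_{g,h}(A)Z(A,h).
\end{equation}
The posterior is a DMMT with baseline $Q_0$, whose parameters, marked by a
star, are as follows.
\begin{enumerate}
\item Transition and initial probabilities:
\[
\rho^*_{g,h}(A)=\rho_{g,h}(A)\frac{Z(A,h)}{\Phi(A,g)},\qquad
\rho^*_{0,g}=\rho_{0,g}\frac{\Phi(\Omega,g)}{M}.
\]
\item Direction probabilities: $\lambda^*_j(A,h)=Z_j(A,h)/Z(A,h)$.
\item Pseudo-counts:
\[
\ba^{j*}_t(A,d)=\ba^j_t(A,d)+\bn^j_t(A),\qquad
\ba^{j*}(A,m)=\ba^j(A,m)+\bn^j_1(A)+\bn^j_2(A).
\]
\end{enumerate}
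\end{theorem}
\begin{proof}
Given in Section~\ref{pf:conj}.
\end{proof}

This contains SM's Lemma~1 and Theorem~2. They do not list the update of
$\rho_{0,g}$, which is trivial for their default choice $\rho_{0,d}=1$.

\subsection{Two-sample testing}

Let $H_0=\{Q_1=Q_2\}$. Independent Beta variables almost surely differ, so up
to a null set $H_0$ is the event that no node is in state $d$. Its posterior
probability is
\[
\Pr(H_0|\bx)=M_0/M,\qquad M_0=\int_{H_0}L_\Omega\,d\pi .
\]
From now on $\bx_1$ and $\bx_2$ are initial segments of independent i.i.d.\
sequences from fixed laws $P_1,P_2\ll Q_0$ with densities $f_1,f_2$. We let
$n\to\infty$ with $n_t/n\to\beta_t\in(0,1)$. For a density $f$, write
$K(f)=\int f\log f\,dQ_0$ for its entropy relative to $Q_0$.

\begin{theorem}[Consistency under the alternative]\label{thm:alt}
Let $P_1\ne P_2$, and let $\rho_{d,h}(A)>0$ and $\lambda_j(A,d)>0$ for all
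$A,h,j$. Assume also that
\begin{itemize}
\item[(A1)] the root has positive prior probability of being in state $d$;
\item[(A2)] either $K(f_1)$ and $K(f_2)$ are finite, or $p=1$.
\end{itemize}
Then almost surely $\Pr(H_0|\bx)\to0$ exponentially fast. When the entropies
are finite,
\begin{equation}\label{eq:rate}
\limsup_{n}\frac1n\log\Pr(H_0|\bx)\le
K(\beta_1f_1+\beta_2f_2)-\beta_1K(f_1)-\beta_2K(f_2)<0 .
\end{equation}
\end{theorem}
\begin{proof}
Given in Section~\ref{pf:alt}.
\end{proof}

\begin{theorem}[Consistency under the null]\label{thm:null}
Let $P_1=P_2=P_0$. For some $k$, let $\rho_{g,h}(A)>0$ for $g,h\in\{d,m\}$ and
$A\in\cA^{(k)}$, and let $\rho_{g,d}(A)=0$ at all deeper nodes. Assume also
that
\begin{itemize}
\item[(N1)] $\lambda_j(A,d)>0$ implies $\lambda_j(A,m)>0$ on $\cA^{(k)}$, and
$\rho_{d,m}(A)>0$ implies $\rho_{m,m}(A)>0$ on $\cA^{k+1}$;
\item[(N2)] $P_0(A)>0$ for all $A\in\cA^{k+1}$.
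\end{itemize}
Then $1-\Pr(H_0|\bx)=O_P(n^{-1/2})$.
\end{theorem}
\begin{proof}
Given in Section~\ref{pf:null}.
\end{proof}

The unlabeled hypotheses follow from those of SM's Theorems~3 and~4. The four
labeled ones are our additions, though SM's proof already uses (N1). In the
other direction, we do not need their centering condition, their uniform bounds
on the remaining parameters, or their requirement that the pooled distribution
differ from $Q_0$ at a cut where $P_1$ and $P_2$ differ.

\section{Examples}\label{sec:examples}

Each example below is compatible with all the hypotheses of the corresponding
theorem of SM. It violates one labeled condition, and the conclusion fails.
Throughout, $Q_0$ is uniform. Except in Example~2, all pseudo-counts equal $1$.

\subsection{Example 1: an unreachable divide state}

SM's Theorem~3 places no lower bound on $\rho_{m,d}$, so it allows
$\rho_{0,m}=1$ and $\rho_{m,d}\equiv0$. Then $\Pr(H_0|\bx)=1$ for all data.
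Thus (A1) cannot be dropped.

\subsection{Example 2: infinite entropy}

Condition (A2) cannot be dropped either. Suppose the two distributions share
very narrow spikes in the first coordinate and differ only in the second. The
posterior may then spend its early cuts on the spikes, and reach the second
coordinate only at depths where the prior is too rigid to see a difference.

\begin{proposition}\label{prop:counter}
For $p=2$ there are a prior and laws $P_1,P_2$ satisfying (A1) and all the
hypotheses of SM's Theorem~3, for which $\Pr(H_0|\bx)$ does not tend to $0$ in
probability.
\end{proposition}
\begin{proof}
Given in Section~\ref{pf:counter}. None of the three theorems depends on it.
\end{proof}

\subsection{Example 3: a merge state with fewer options}

Take $\rho_{0,d}=1$, and violate either half of (N1) as follows.
\begin{enumerate}
\item Let $p=2$ and $\lambda_2(\cdot,m)\equiv0<\lambda_2(\Omega,d)$. Let the
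density $f_0$ of $P_0$ equal $3/2$ on $\Omega^2_l$ and $1/2$ on $\Omega^2_r$.
\item Let $p=1$ and $\rho_{m,m}=0<\rho_{d,m}$ on $\cA^{k+1}$. Let $f_0$ equal
$3/2$ and $1/2$ on the two halves of each node in $\cA^{k+1}$.
\end{enumerate}
In both cases every density $q$ generated without the divide state has
$\int q\,dP_0=1$, so $EM_0\le1$. For each $\epsilon>0$ the event
$\{q_1,q_2\ge e^{-\epsilon}f_0\}$ has positive prior probability. The strong
law then gives $\liminf n^{-1}\log M\ge K(f_0)>0$. Hence $\Pr(H_0|\bx)\to0$ in
probability, although the null is true.

\subsection{Example 4: an empty node}

Let $p=1$, $k\ge1$ and $\rho_{0,d}=1$, and let $P_0$ be uniform on $[0,1/2)$.
Then $Z(\Omega,s)=1$ and $Z(\Omega,m)\ge\rho_{m,s}([0,1/2))\,2^n/(n+1)$, so the
posterior probability of stopping at the root tends to $0$. The node $[1/2,1)$
contains no data and keeps its prior transition probabilities. Therefore
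$\limsup\Pr(H_0|\bx)\le1-\rho_{m,d}([1/2,1))<1$, and (N2) cannot be dropped.

\section{Conclusion}\label{sec:conclusion}

The DMMT is conjugate because multiplication by the likelihood preserves the
form of \eqref{eq:prior}. The geometry of the partition and the number of
samples play no part, so the argument also applies to finite sample spaces,
other partition rules and more than two groups.

We do not claim that the conditions added for consistency are the weakest
possible. In particular, Proposition~\ref{prop:counter} uses pseudo-counts that
grow with the level. We have not determined whether (A2) can be removed when
they are bounded above and below.

\appendix
\section{Supplementary Material: proofs}

\subsection{Proof of Theorem~\ref{thm:conj}}\label{pf:conj}

Define the probability measures $\pi^*_{A,g}=L_A\pi_{A,g}/\Phi(A,g)$ and
$\nu^*_{A,h,j}=w_{A,j}\nu_{A,h,j}/B_j(A,h)$. By the form of the Beta density,
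$\nu^*$ is $\nu$ with the starred pseudo-counts.

On the first term of \eqref{eq:prior}, $L_A=Z(A,s)$. On the term indexed by
$(h,j)$, $L_A=w_{A,j}(y)L_{A^j_l}(T_l)L_{A^j_r}(T_r)$, and each factor depends
on its own coordinate of the product measure. Multiplying \eqref{eq:prior} by
$L_A$ therefore gives
\begin{multline*}
\Phi(A,g)\,\pi^*_{A,g}=\rho_{g,s}(A)Z(A,s)\,\delta_s\\
+\sum_{h\in\{d,m\}}\sum_{j=1}^p\rho_{g,h}(A)Z_j(A,h)\;
\delta_{(h,j)}\otimes\nu^*_{A,h,j}\otimes\pi^*_{A^j_l,h}\otimes\pi^*_{A^j_r,h}.
\end{multline*}
Taking total masses gives \eqref{eq:rec}. Dividing by $\Phi(A,g)$ gives
\eqref{eq:prior} with the starred parameters, and that equation determines the
family $(\pi^*_{A,g})$. So the posterior
$L_\Omega\pi/M=\sum_g\rho^*_{0,g}\pi^*_{\Omega,g}$ is the stated DMMT. It again
generates a pair of densities, since it is absolutely continuous with respect
to $\pi$. \qed

\subsection{Proof of Theorem~\ref{thm:alt}}\label{pf:alt}

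Suppose first that the entropies are finite, and put $f=\beta_1f_1+\beta_2f_2$.
The function $u\log u$ is bounded below and strictly convex. Hence
$\int f|\log f|\,dQ_0<\infty$, and the strict inequality in \eqref{eq:rate}
holds.

\paragraph{The numerator}
For any density $q$, the numbers $u_t=\int(q/f)\,dP_t$ satisfy
$\beta_1u_1+\beta_2u_2\le1$. By the inequality of arithmetic and geometric
means,
\[
E\prod_{x\in\bx}\frac{q(x)}{f(x)}=u_1^{n_1}u_2^{n_2}
\le\Big(\frac{n_1u_1+n_2u_2}{n}\Big)^n\le\kappa_n^n,
\qquad \kappa_n=\max_t\frac{n_t}{n\beta_t}\to1 .
\]
Integrating over $H_0$ gives $E[M_0/\prod_xf(x)]\le\kappa_n^n$. By Markov's
inequality and the Borel--Cantelli lemma, almost surely
$M_0\le n^2\kappa_n^n\prod_xf(x)$ for all large $n$. The strong law now gives
\[
\limsup n^{-1}\log M_0\le K(f).
\]

\paragraph{The denominator}
Fix $k\ge1$ and $\epsilon>0$. Let a bar denote the $Q_0$-average of a density
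over each dyadic cube of side $2^{-k}$. Let $F$ be the event that the tree cuts
$\Omega$ into these cubes in a prescribed way, that all nodes above the cubes
are in state $d$, and that $\bar q_t\ge e^{-\epsilon}\bar f_t$ for $t=1,2$.

The prescribed states and cuts have positive probability by hypothesis. Given
them, the masses of the cubes are continuous functions of finitely many
independent Beta variables. As these range over $[0,1]$, every pair of
probability vectors is attained. Hence $\pi(F)>0$.

Given $F$, all the cubes stop with positive probability, and then
$q_t=\bar q_t$. So
$M\ge c\,e^{-\epsilon n}\prod_t\prod_{x\in\bx_t}\bar f_t(x)$, with $c>0$ free
of the data. Since $\int\log\bar f_t\,dP_t=K(\bar f_t)$, the strong law gives
\[
\liminf n^{-1}\log M\ge\beta_1K(\bar f_1)+\beta_2K(\bar f_2)-\epsilon .
\]
As $k\to\infty$, $\bar f_t\to f_t$ almost everywhere by martingale convergence,
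so $\liminf_kK(\bar f_t)\ge K(f_t)$ by Fatou's lemma. Taking $\epsilon=1/k$
proves \eqref{eq:rate}.

\paragraph{Arbitrary densities when $p=1$}
Fix $k$ with $\bar f_1\ne\bar f_2$, and put
$\bar L=\prod_t\prod_{x\in\bx_t}\bar q_t(x)$. Given the tree above level $k$,
the prior mean of $L_\Omega$ is
\[
\bar L\prod_{C\in\cA^k}Q_0(C)^{n(C)}\Phi(C,g_C).
\]
Here $g_C$ is the state of the parent of $C$, read as $s$ if the branch stopped
earlier. On $F$ every $g_C$ equals $d$. In general
$\Phi(C,g_C)\le\Phi(C,d)/\min_h\rho_{d,h}(C)$ by \eqref{eq:rec}. Hence, for a
constant $c'$,
\[
\frac{M_0}{M}\le c'\,
\frac{\int_{\{\bar q_1=\bar q_2\}}\bar L\,d\pi}{\int_F\bar L\,d\pi}.
\]
The right side depends on the data only through the counts at level $k$, so we
may suppose the samples are drawn from the bounded densities $\bar f_1$ and
$\bar f_2$. The two bounds above then apply to its numerator and denominator.
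For small $\epsilon$ they show that it decays exponentially. \qed

\subsection{Proof of Theorem~\ref{thm:null}}\label{pf:null}

Write $\Lambda_j(A)=B_j(A,d)/B_j(A,m)$ for the Bayes factor of a single cut.

\begin{lemma}\label{lem:local}
If $P_1=P_2=P_0$ gives positive mass to both $A^j_l$ and $A^j_r$, then
$\Lambda_j(A)=O_P(n^{-1/2})$.
\end{lemma}
\begin{proof}
Put $\theta=P_0(A^j_l|A)$, $N_t=n_t(A)$, $a_t=n_t(A^j_l)$, $N=N_1+N_2$ and
$a=a_1+a_2$. With $(u,v)=\ba^j(A,m)$, the beta-binomial probability of $a$ is
\[
b=\binom Na B_j(A,m)=\frac1{D(u,v)}\,\frac{\Gamma(a+u)}{\Gamma(a+1)}\,
\frac{\Gamma(N-a+v)}{\Gamma(N-a+1)}\,\frac{\Gamma(N+1)}{\Gamma(N+u+v)} .
\]
Define $b_t$ in the same way from $N_t$, $a_t$ and $\ba^j_t(A,d)$. Then
\begin{equation}\label{eq:fisher}
\Lambda_j(A)=\frac{b_1b_2}{b\,\eta},\qquad
\eta=\binom{N_1}{a_1}\binom{N_2}{a_2}\Big/\binom Na .
\end{equation}
By the strong law and $\Gamma(z+u)/\Gamma(z+1)\sim z^{u-1}$, each of $nb$,
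$nb_1$ and $nb_2$ tends to a positive constant. It remains to show that
$1/\eta=O_P(\sqrt n)$.

Given $N_1$, $N_2$ and $a$, the count $a_1$ is hypergeometric, and $\eta$ is
the probability of its observed value. Let $R\ge1$. The window
$\theta N_1\pm R\sqrt n$ contains at most $3R\sqrt n$ integers. Those of
conditional probability at most $R^{-3}n^{-1/2}$ therefore carry total
probability at most $3/R^2$. Given $N_1$ alone, $a_1$ is binomial, so by
Chebyshev's inequality it misses the window with probability at most $1/R^2$.
Thus $1/\eta\ge R^3\sqrt n$ with probability at most $4/R^2$.
\end{proof}

The event $H_0$ can fail only if some $A\in\cA^{(k)}$ is in state $d$ and is
cut in a direction $j$ with $\lambda_j(A,d)>0$. By Theorem~\ref{thm:conj}, the
posterior probability of this, given that $A$ is reached with parent state
$g\in\{d,m\}$, is
\[
\frac{\rho_{g,d}(A)Z_j(A,d)}{\Phi(A,g)}
\le\frac{\rho_{g,d}(A)Z_j(A,d)}{\rho_{g,m}(A)Z_j(A,m)}
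=\frac{\rho_{g,d}(A)\lambda_j(A,d)}{\rho_{g,m}(A)\lambda_j(A,m)}\,
\Lambda_j(A)\prod_{C\in\{A^j_l,A^j_r\}}\frac{\Phi(C,d)}{\Phi(C,m)} .
\]
By hypothesis the first factor on the right is finite, and $\rho_{m,h}(C)>0$
whenever $\rho_{d,h}(C)>0$. So \eqref{eq:rec} bounds the last product by a
constant. By (N2), Lemma~\ref{lem:local} applies. Summing over the finitely
many pairs $(A,j)$ completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:counter}}\label{pf:counter}

\paragraph{Construction}
Take $Q_0$ uniform on $[0,1)^2$, $\rho_{0,m}=1$, $\lambda_j\equiv1/2$,
$\rho_{d,m}\equiv\rho_{m,m}\equiv1/2$ and $\rho_{d,d}\equiv1/32$. Take any
$\rho_{m,d}(A)>0$ with $\sum_A\rho_{m,d}(A)\le1/64$. Call a node of the form
$I\times[0,1)$ a \emph{strip}. A cut of a strip in direction $1$ has all
pseudo-counts equal to $1$. Every other cut is called \emph{rigid}, and at
level $k$ has all pseudo-counts equal to $\alpha_k=2\cdot64^k$.

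Let $\mu=\sum_{i\ge1}2^{-i}\mu_i$, where $\mu_i$ is uniform on the union of the
$2^i$ \emph{spikes} $[c2^{-i},c2^{-i}+2^{-\ell_i})$, $c=0,\dots,2^i-1$. The
integers $\ell_i>i$ are chosen below. Under both $P_1$ and $P_2$ the
coordinates are independent, and the first has law $\mu$. The second is uniform
under $P_1$. Under $P_2$ it has density $3/2$ on $[0,1/2)$ and $1/2$ on
$[1/2,1)$.

The prior is centered, satisfies SM's uniform bounds, and satisfies (A1). Both
$P_t$ are absolutely continuous. The set $\Omega^2_l$ has mass $1/2$ under
$Q_0$ and $P_1$, and mass $3/4$ under $P_2$. So all of SM's hypotheses hold.
We take $n=8^i$ and $n_1=n_2=n/2$, and show that
$\liminf_iE\Pr(H_0|\bx)\ge1/2$.

Multiply $\Phi$, $Z$ and $Z_j$ at each node $A$ by $Q_0(A)^{n(A)}$, and $B_j$
by $2^{n(A)}$. This preserves \eqref{eq:Z}, \eqref{eq:rec} and the posterior
formulas. It makes $Z(A,s)=1$, so $\Phi\ge1/4$. If $n(A)\le1$, then
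$\Phi(A,g)=Z(A,h)=1$: given the states and directions, the rescaled likelihood
is a finite product of independent factors of mean $1$. Almost surely all deep
enough nodes have $n(A)\le1$, and the inductions below start from these nodes.

\paragraph{Rigid cuts}
If $Y\sim\text{Beta}(\alpha,\alpha)$, then
\[
E\big[(2Y)^a(2-2Y)^{N-a}\big]=
\frac{\prod_{u=0}^{a-1}(1+u/\alpha)\prod_{u=0}^{N-a-1}(1+u/\alpha)}
{\prod_{u=0}^{N-1}(1+u/(2\alpha))} .
\]
So a rigid cut at level $k$ has $|\log B_j(A,h)|\le n(A)^2/(2\alpha_k)$. In
particular $\Lambda_j(A)\le2$ if $k\ge i$. All cuts below a rigid cut are
rigid, so induction gives
$Z_j(A,h)\le\exp\{n(A)^2\sum_{u\ge k}1/(2\alpha_u)\}\le e^{n^2}$ for every
rigid cut.

\paragraph{Spikes}
Let $G$ be the event that each spike of $\mu_i$ contains the first coordinates
of at least five observations. These $2^i$ counts are binomial with mean at
least $2^i$, so $P(G)\to1$.

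On $G$, start from a strip $A$ of level less than $i$ and follow left children
in direction $1$ down to level $\ell_i$. This path ends in a spike. At each
step from a node $C$, with $N=n(C)\ge5$ and $a=n(C^1_l)$,
\[
\Phi(C,m)\ge\tfrac12Z_1(C,m)
=\frac{2^N\,\Phi(C^1_r,m)}{4(N+1)\binom Na}\;\Phi(C^1_l,m).
\]
The fraction is at least $4/3$ when $C^1_r$ contains no data. It is at least
$1/(16n+16)$ at the other steps, of which there are at most $n$. Hence
\[
Z_1(A,m)\ge\tfrac12(4/3)^{\ell_i-i-n}(16n+16)^{-n}.
\]
Choose $\ell_i$, depending only on $i$, so that this exceeds $ne^{n^2}$. Then
on $G$,
\begin{equation}\label{eq:spike}
Z_2(A,h)\le Z_1(A,m)/n\quad
\text{for $h\in\{d,m\}$ and all strips $A$ of level less than $i$.}
\end{equation}

\paragraph{The odds of dividing}
Put $V(A)=Z(A,d)/\Phi(A,m)$, so that $\rho^*_{m,d}(A)=\rho_{m,d}(A)V(A)$. By
\eqref{eq:rec}, $\Phi(A,m)\ge Z(A,m)/2$ and
$\Phi(A,d)\le\Phi(A,m)+Z(A,d)/32$. Therefore
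\[
V(A)\le\frac{2Z(A,d)}{Z(A,m)},\qquad
\frac{Z_j(A,d)}{Z_j(A,m)}\le
\Lambda_j(A)\Big(1+\frac{V(A^j_l)}{32}\Big)\Big(1+\frac{V(A^j_r)}{32}\Big).
\]
By induction, $V\le16$ on all non-strips of level at least $i$. It follows that
on $G$ every strip has $Z_2(A,d)\le8Z(A,m)$. For levels at least $i$ this comes
from the last display, and for the other levels from \eqref{eq:spike}. So on
$G$ we have $V\le U$ on strips, where $U(A)=1$ if $n(A)\le1$, and otherwise
\[
U(A)=16+2\Lambda_1(A)\Big(1+\frac{U(A^1_l)}{32}\Big)
\Big(1+\frac{U(A^1_r)}{32}\Big).
\]

The variable $U(A)$ depends only on the first coordinates and sample labels of
the points in $A$. Condition on the unordered set of all first coordinates.
Since both samples have marginal $\mu$, the labels are then assigned uniformly
at random. We claim that $E[U(A)\mid n_1(A)]\le32$.

Given also $n_1(A^1_l)$, the factor $\Lambda_1(A)$ is fixed, and the labelings
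of the two children are independent and uniform. By induction the expectation
is thus at most $16+8E[\Lambda_1(A)\mid n_1(A)]$. In \eqref{eq:fisher} we now
have $b_t=1/(N_t+1)$ and $b=1/(N+1)$. The count $a_1$ takes at most
$\min_tN_t+1$ values, each with its probability $\eta$. Hence
\[
E[\Lambda_1(A)\mid n_1(A)]\le
\frac{(\min_tN_t+1)(N+1)}{(N_1+1)(N_2+1)}\le2,
\]
which proves the claim.

\paragraph{The posterior probability of the null}
If $H_0$ fails, some node is in state $d$ while all its ancestors are in state
$m$. If this node is a non-strip of level less than $i$, then one of the fewer
than $2^i$ strips of level less than $i$ is in state $m$ and is cut in
direction $2$. On $G$, this has posterior probability at most $2^i/n$ by
\eqref{eq:spike}. Every other node $A$ contributes at most $\rho_{m,d}(A)V(A)$,
and $E[1_GV(A)]\le32$ for these nodes. Therefore
\[
E\big[1-\Pr(H_0|\bx)\big]\le P(G^c)+4^{-i}+32\sum_A\rho_{m,d}(A)
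\le\tfrac12+o(1),
\]
as required. \qed

\end{document}
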